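\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}^{\pi}}
\newcommand{\pref}{\pi^{\mathrm{ref}}}
\newcommand{\pbase}{\pi^{\mathrm{base}}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\su}{\mathsf{u}}
\DeclareMathOperator*{\argmin}{argmin}
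\DeclareMathOperator{\tr}{tr}

\title{Tight Rates for Regularized Preference Optimization with Sampled Prompts:\\ The Adversary in Your SFT Loss Overfits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Preference Optimization (RPO) adds a supervised fine-tuning (SFT) loss to the direct preference optimization (DPO) loss. For convex reward classes, \citet{liu2024} prove that it competes with every policy covered by the preference data. Their analysis treats the SFT loss as an exact expectation over prompts, whereas training averages it over $n$ sampled prompts. We determine the cost of this replacement. For norm-bounded linear rewards in dimension $d$ and a target policy within KL divergence $K$ of the reference, the cost under the best choice of hyperparameters is, up to logarithmic factors,
\[
\min\Big\{1,\ \sqrt{d/n},\ (Kd)^{1/3}/\sqrt n,\ \sqrt K/n^{1/4}\Big\}.
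\]
The lower bound holds on one instance for all hyperparameters at once. The upper bound matches it when the SFT sample is independent of the comparisons, and also for a shared sample whose compared features have bounded rank. Thus in high dimension RPO needs about $N^2$ SFT prompts to attain the $N^{-1/2}$ rate that its idealized form attains from $N$ comparisons. At the temperature prescribed by the theory, it can have constant suboptimality. We also find the exact rate with optimally tuned weight decay, and show that logarithmically many training stages remove the cost. Without the norm bound, no method that outputs a mixture of log-linear policies can avoid a linear dependence on $d$.
\end{abstract}

\section{Introduction}

In offline reinforcement learning from human feedback (RLHF), comparisons say little about responses that the dataset does not cover. A policy that exploits errors on such responses is called overoptimized. \citet{liu2024} address this by training the policy against an adversarial reward model. When the reward class is convex, their game reduces to minimizing the DPO loss \citep{rafailov2023} plus an SFT loss. For a $d$-dimensional linear class and $N$ comparisons, their suboptimality bound is of order $\sqrt{d/N}$.

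The dimension in this bound looks removable. The comparisons involve only the features of compared responses, and these may span a space of dimension $k\ll d$. This is the typical picture of overoptimization: most directions of the model are never tested by the data. Indeed, the argument of \citet{liu2024} gives $\sqrt{k/N}$ with little change. However, it assumes that the prompt distribution is known, so that the SFT loss is an exact expectation. Their implementation averages this loss over the training prompts. We therefore ask:
\begin{center}
\emph{How many prompts does the SFT loss need\\ in order to act as an adversarial regularizer?}
\end{center}

It can need far more prompts than there are comparisons. At temperature $\beta$, a reward change of size $\beta$ alters the policy substantially. A parameter of unit norm can change the reward by $n^{-1/2}$ separately at each of $n$ prompts. The adversary uses this freedom on the prompts that are overrepresented in the sample. The parameters shared by all prompts are then calibrated to those altered prompts. On fresh prompts the calibration is wrong, and the policy leans towards a response that no comparison has examined. Raising $\beta$ reduces this effect but keeps the policy too close to the reference. We compute the resulting trade-off.

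\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Objective & Worst-case suboptimality & Results\\
\midrule
Exact SFT expectation & $\widetilde O(N^{-1/2})$ & \ref{thm:upper}\\
Sampled SFT, $\beta=N^{-1/2}$ & $\widetilde\Theta(\min\{d^{1/2}N^{-1/2},\,1\})$ & \ref{thm:lower}, \ref{thm:upper}\\
Sampled SFT, best hyperparameters & $\widetilde\Theta(\min\{d^{1/3}N^{-1/2},\,N^{-1/4}\})$ & \ref{thm:lower}, \ref{cor:tuned}\\
Sampled SFT, best hyperparameters and weight decay & $\widetilde\Theta(\min\{d^{1/4}N^{-1/2},\,N^{-1/3}\})$ & \ref{thm:lower}, \ref{cor:tuned}\\
Sampled SFT, $O(\log N)$ stages & $\widetilde O(N^{-1/2})$ & \ref{thm:staged}\\
\bottomrule
\end{tabular}
\caption{Rates for norm-bounded linear rewards in dimension $d$, with the SFT loss computed on chosen responses from the $N$ comparisons. The data rank $k$, coverage coefficient $C$ and KL budget $K$ are treated as constants.}
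\label{tab:rates}
\end{table}

\subsection{Our Contributions}

Table~\ref{tab:rates} shows the main rates. The results fall into three groups.

\paragraph{Lower bounds for every choice of hyperparameters.}
We construct a convex, well-specified instance with four responses on which every minimizer of the sampled objective, for every SFT weight and every temperature, incurs the cost displayed in the abstract (Theorem~\ref{thm:lower}). The same construction handles weight decay. It also shows that at the temperature of \citet{liu2024}, their $\sqrt{d/N}$ rate cannot be improved for the implemented algorithm, even when $k=1$.

\paragraph{Matching upper bounds.}
The lower bounds are tight in $n$, $d$ and $K$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tuned}). This includes the intermediate regimes, where the dimension enters as $d^{1/3}$ and $d^{1/4}$. The bounds do not depend on the number of responses.

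\paragraph{When the cost can be avoided.}
For norm-bounded classes, a staged version of RPO recovers the rate of the exact objective and still returns a single model (Theorem~\ref{thm:staged}). For general bounded convex classes this is impossible: every learner that outputs a mixture of log-linear policies needs $\Omega(d/\varepsilon)$ prompts to reach accuracy $\varepsilon$ (Theorem~\ref{thm:any}).

\subsection{Related Works}

\paragraph{Theory of DPO with an SFT loss.}
Guarantees for offline RLHF under partial coverage begin with \citet{zhu2023} and \citet{zhan2023}. We use the coverage coefficient of the latter. \citet{liu2024} and \citet{cen2024} obtain such guarantees for DPO with an SFT term, both using its exact expectation. \citet{fisch2024} study related objectives. On the negative side, \citet{song2024} show that DPO alone requires global coverage. The closest lower bound to ours is that of \citet{huang2024}, who show that DPO with an SFT term can fail for a \emph{nonconvex} class. Our instances are convex, and the exact objective succeeds on them. \citet{barla2026} use ensembles to dispense with knowledge of the response distribution in the tabular setting. We know of no earlier lower bound for the cost of sampling the prompts in this objective.

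\paragraph{Overfitting in stochastic convex optimization.}
Empirical minimizers of convex losses can have large excess risk in high dimension \citep{shalev2009,feldman2016,carmon2023,burla2026}. Using many coordinates to record the sample is an idea from that literature. The failure here is of a different kind. In our instances with $d\ge n$, the rescaled SFT loss converges uniformly at rate $n^{-1/2}$. What generalizes poorly is its gradient, which determines the value of the policy.

\paragraph{Making gradients small.}
Our staged algorithm is an application of the recursive regularization of \citet{allenzhu2018}, in the empirical-minimization form of \citet{foster2019}. The latter paper also notes an $\varepsilon^{-3}$ sample bound for a single ridge-regularized minimization. \citet{bassily2023} apply recursive regularization to saddle-point problems. We claim no novelty for this device. Our dimension-free deviation bound builds on PAC-Bayesian arguments with Gaussian perturbations \citep{langford2002,catoni2017}.

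\section{Preliminaries of RLHF}

The prompt set $\mathcal X$ and response set $\mathcal A$ are finite, and their sizes enter none of our bounds. For a function $g$ and a policy $\pi$, write $g(x,\pi)=\E_{a\sim\pi(\cdot|x)}[g(x,a)]$. Norms are Euclidean, and $\lesssim$ hides absolute constants.

\paragraph{Preference model.}
Given $(x,a^1,a^0)$, response $a^1$ is chosen with probability $\sigma(r^\star(x,a^1)-r^\star(x,a^0))$, where $\sigma$ is the sigmoid function. The learner has a reward class $\{r_\theta:\theta\in\Theta\}$ and a reference policy $\pref$ with full support.

\paragraph{Learning protocol.}
The dataset $\cD$ consists of $N$ i.i.d.\ labeled triples with $(x,a^1,a^0)\sim\mu$. Its average negative log-likelihood under $r_\theta$ is $\LD(\theta)$. The SFT sample $\cS=\{(x_i,a_i)\}_{i=1}^n$ consists of i.i.d.\ pairs with $x_i\sim d_0$ and $a_i\sim\pbase(\cdot|x_i)$. We write $P$ for expectation under this law and $P_n$ for the average over $\cS$.

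The two datasets may be dependent. In the \emph{shared} protocol, which \citet{liu2024} implement, $n=N$ and $(x_i,a_i)$ is the prompt and chosen response of the $i$-th comparison.

\paragraph{Performance metric.}
Let $J(\pi)=\E_{x\sim d_0}[r^\star(x,\pi)]$. The suboptimality of $\widehat\pi$ against a target policy $\pi$ is $\Gap(\widehat\pi)=J(\pi)-J(\widehat\pi)$.

\section{The Sampled Objective and a Staged Variant}

At temperature $\beta>0$, each parameter defines a soft value and a policy,
\[
V_\theta(x)=\beta\log\sum_a\pref(a|x)\exp\big(r_\theta(x,a)/\beta\big),\qquad
\pi_\theta(a|x)=\pref(a|x)\exp\Big(\frac{r_\theta(x,a)-V_\theta(x)}{\beta}\Big).
\]
Then $\LD(\theta)$ is the DPO loss of $\pi_\theta$. The function $f_\theta(x,a)=V_\theta(x)-r_\theta(x,a)$ equals the rescaled SFT loss $-\beta\log\pi_\theta(a|x)$, up to a term free of $\theta$.

\paragraph{Sampled RPO.}
For $\eta>0$ and $\lambda\ge0$, we study
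\begin{equation}\label{eq:rpo}
\hth\in\argmin_{\theta\in\Theta}\Big\{\LD(\theta)+\eta\Big(P_nf_\theta+\frac\lambda2\|\theta\|^2\Big)\Big\}.
\end{equation}
The case $\lambda=0$ is RPO with a sampled SFT loss, and $\lambda>0$ adds weight decay. \emph{Exact RPO}, the objective analyzed by \citet{liu2024}, has $\lambda=0$ and $P$ in place of $P_n$.

\paragraph{Staged RPO.}
Algorithm~\ref{alg:staged} minimizes the same loss repeatedly. Each stage uses fresh SFT prompts and is pulled more strongly towards the earlier checkpoints.

\begin{algorithm}[h]
\caption{Staged RPO}\label{alg:staged}
\begin{algorithmic}[1]
\STATE \textbf{Input}: datasets $\cD,\cS$ and parameters $\eta,\beta\in(0,1]$.
\STATE Set $T=\lceil\log_2(\sqrt n/\beta)\rceil$, $\lambda_t=2^t/\sqrt n$ and $\theta_0=0$.
\STATE Take $T$ disjoint batches of size $\lfloor n/T\rfloor$ from $\cS$, with averages $P^{(1)},\dots,P^{(T)}$.
\STATE For $t=1,\dots,T$, let $\theta_t=\argmin_{\theta\in\Theta}\{\eta^{-1}\LD(\theta)+P^{(t)}f_\theta+\sum_{s=0}^{t-1}\frac{\lambda_s}{2}\|\theta-\theta_s\|^2\}$.
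\STATE \textbf{Output}: $\pi_{\theta_T}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Except in Section~\ref{sec:any}, we work under two assumptions.

\begin{assumption}[Norm-bounded linear rewards]\label{as:lin}
The set $\Theta$ is a compact convex subset of the unit ball of $\R^d$. Rewards have the form $r_\theta=r_0+\langle\theta,\phi\rangle$, with known $r_0$ and $\phi$ satisfying $|r_0|\le1$ and $\|\phi\|\le1$. The true reward is $r_{\theta^\star}$ for some $\theta^\star\in\Theta$. The span $E$ of the vectors $\phi(x,a^1)-\phi(x,a^0)$ over the support of $\mu$ has dimension at most $k$, where $k\ge1$.
\end{assumption}

\begin{assumption}[Partial coverage]\label{as:cov}
The target $\pi$ satisfies $\E_{x\sim d_0}[\KL(\pi(\cdot|x)\|\pref(\cdot|x))]\le K$, where $K\ge1$. For some $C\ge0$ and all $\theta\in\Theta$,
\[
\big\langle\theta^\star-\theta,\ \E_{x\sim d_0}[\phi(x,\pi)-\phi(x,\pbase)]\big\rangle\le C\Delta(\theta),
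\]
where $\Delta(\theta)^2=\E_\mu[\langle\theta^\star-\theta,\phi(x,a^1)-\phi(x,a^0)\rangle^2]$.
\end{assumption}

After a constant shift the rewards lie in $[0,4]$. The class is convex and $C$ bounds the coverage coefficient, so this setting is a special case of that of \citet{liu2024}. Our rates are expressed through
\[
\Phi(u,z)=\min\{1,\sqrt u,\sqrt{uz},z\},\qquad z_{\beta,\lambda}=\frac1{\beta\max\{\sqrt n,\lambda n\}},
\]
and
\[
\Psi_0=\min\bigg\{1,\sqrt{\frac dn},\frac{(Kd)^{1/3}}{\sqrt n},\frac{\sqrt K}{n^{1/4}}\bigg\},\qquad
\Psi_1=\min\bigg\{1,\sqrt{\frac dn},\frac{(Kd)^{1/4}}{\sqrt n},\Big(\frac Kn\Big)^{1/3}\bigg\}.
\]
Both $\Psi_0$ and $\Psi_1$ are at least $n^{-1/2}$. They satisfy
\begin{equation}\label{eq:fixed}
\Phi\Big(\frac dn,\frac K{\Psi_0\sqrt n}\Big)=\Psi_0,\qquad
\Phi\Big(\frac dn,\frac K{\Psi_1^2\,n}\Big)=\Psi_1.
\end{equation}
Indeed, each of the four terms on a left side is at least the right side, with equality when the corresponding term attains the minimum defining $\Psi_0$ or $\Psi_1$.

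\subsection{Lower Bounds for the Sampled Objective}

\begin{theorem}[No choice of hyperparameters suffices]\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge3$ and $K\ge1$. For each statement below, there is an instance on which it holds with probability at least $0.9$.
\begin{enumerate}
\item[(i)] For all $\eta,\beta>0$, every minimizer of \eqref{eq:rpo} with $\lambda=0$ has $\Gap(\pi_{\hth})\ge c\,\Psi_0$.
\item[(ii)] For all $\eta,\beta>0$ and $\lambda\ge0$, every minimizer of \eqref{eq:rpo} has $\Gap(\pi_{\hth})\ge c\,\Psi_1$.
\item[(iii)] For all $\eta>0$ and $\beta\le n^{-1/2}$, every minimizer of \eqref{eq:rpo} with $\lambda=0$ has $\Gap(\pi_{\hth})\ge c\min\{1,\sqrt{d/n}\}$.
\end{enumerate}
The instances have four responses and satisfy Assumptions~\ref{as:lin} and~\ref{as:cov} with $k=1$ and $C=0$. The baseline is the law of the chosen response. The conclusions hold in the shared protocol, and also for an independent $\cD$ of any size.

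If $d\ge n$, the same bounds hold against a deterministic target $\pi'$ with KL budget $K+O(1)$ and $\|d_0\otimes\pi'\otimes\pbase/\mu\|_\infty\le4$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
See Appendix~\ref{app:lower}.
\end{proof}

The quantifier over hyperparameters is inside the event. Parts (i) and (ii) therefore apply to every tuning procedure, including one that knows $r^\star$.

\begin{remark}[The SFT term causes the error]
In these instances the rewards of all compared responses are known, so $\LD$ is constant on $\Theta$. This isolates the cost of sampling prompts. Exact RPO has gap at most $\beta K$. In (i) and (iii), so does DPO trained by gradient descent from $\theta=0$. Hence for $K=1$, $d\ge n$ and $\beta=n^{-1/2}$, adding the sampled SFT loss and minimizing raises the gap from $n^{-1/2}$ to a constant.
\end{remark}

\subsection{Matching Upper Bounds}

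For $\eta,\beta\in(0,1]$ and $\delta\in(0,1)$, define
\[
\ell=\log\frac{3nN}{\eta\beta\delta},\qquad
\mathcal E=\eta C^2+\frac{k\ell}{\eta N}+\beta K.
\]
Let $k'=1$ if $\cS$ is independent of $\cD$, and $k'=k$ otherwise.

\begin{theorem}[Suboptimality of exact and sampled RPO]\label{thm:upper}
Let Assumptions~\ref{as:lin} and~\ref{as:cov} hold, and fix $\eta,\beta\in(0,1]$ and $\lambda\ge0$. With probability at least $1-\delta$, every minimizer of exact RPO has gap $\lesssim\mathcal E$, and every minimizer of \eqref{eq:rpo} satisfies
\[
\Gap(\pi_{\hth})\lesssim\mathcal E+\lambda+\sqrt{\frac{k'\ell}n}+\Phi\Big(\frac{d\ell}n,\ k'\ell\,z_{\beta,\lambda}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[Optimal tuning]\label{cor:tuned}
In Theorem~\ref{thm:upper}, let $k\le N$ and $\eta=\sqrt{k/N}$. The choice $(\beta,\lambda)=(\Psi_0/K,0)$ gives
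\[
\Gap(\pi_{\hth})\lesssim(C^2+\ell)\sqrt{k/N}+k'\ell\,\Psi_0.
\]
The choice $(\beta,\lambda)=(\Psi_1/K,\Psi_1)$ gives the same bound with $\Psi_1$ in place of $\Psi_0$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
Combine \eqref{eq:fixed}, the inequality $\Phi(\ell u,k'\ell z)\le k'\ell\,\Phi(u,z)$, and $\Psi_0,\Psi_1\ge n^{-1/2}$.
\end{proof}

\begin{remark}[The number of SFT prompts]
Up to logarithmic factors, the number of independent SFT prompts that is necessary and sufficient to make the sampling cost at most $\varepsilon$ is
\[
\min\Big\{\frac d{\varepsilon^2},\frac{(Kd)^{2/3}}{\varepsilon^2},\frac{K^2}{\varepsilon^4}\Big\}\ \text{ without weight decay},\qquad
\min\Big\{\frac d{\varepsilon^2},\frac{\sqrt{Kd}}{\varepsilon^2},\frac K{\varepsilon^3}\Big\}\ \text{ with it}.
\]
For $\varepsilon=N^{-1/2}$, constant $K$ and large $d$, these are $N^2$ and $N^{3/2}$.
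\end{remark}

\subsection{Removing the Cost by Training in Stages}

\begin{theorem}[Suboptimality of Algorithm~\ref{alg:staged}]\label{thm:staged}
Let Assumptions~\ref{as:lin} and~\ref{as:cov} hold, let $\cS$ be independent of $\cD$, and suppose $1\le T\le n$. With probability at least $1-\delta$,
\[
\Gap(\pi_{\theta_T})\lesssim\mathcal E+\ell^2/\sqrt n.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:staged}]
See Appendix~\ref{app:staged}.
\end{proof}

In the shared protocol, independence is obtained by splitting the comparisons in half. Taking $\beta=1/(K\sqrt n)$ leaves no dependence on $d$ and only a logarithmic dependence on $K$. The cost in Theorem~\ref{thm:lower} is thus due to the objective, since the same data and model class allow the rate $N^{-1/2}$.

\subsection{Beyond Norm-bounded Classes}\label{sec:any}

\citet{liu2024} assume bounded rewards but no Euclidean bound on the parameter. At that generality, changing the training procedure cannot remove the dimension.

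\begin{theorem}[A lower bound for all training procedures]\label{thm:any}
For all $d,n\ge1$ there are a convex $d$-dimensional linear reward class with values in $[-1,1]$, a reference policy, and a family of pairs $(d_0,r^\star)$ with the following properties.
\begin{enumerate}
\item[(i)] Every member has $k=1$ and a target $\pi$ with $C=0$ and $K=\log4$. Exact RPO has gap at most $\beta\log4$.
\item[(ii)] Consider any learner that observes $n$ comparisons with prompts drawn from the unknown $d_0$. Suppose it outputs a mixture $\widehat\pi$, with weights independent of the prompt, of policies proportional to $\pref\exp(\langle w,\phi\rangle)$ for $w\in\R^d$. Then on some member,
\[
\E[\Gap(\widehat\pi)]\ge\frac1{160}\min\Big\{1,\frac dn\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
See Appendix~\ref{app:any}.
\end{proof}

\section{Conclusions}

The guarantee of \citet{liu2024} can be freed of the ambient dimension when the SFT loss is an exact expectation. When the loss is a sample average, its factor $\sqrt d$ can be improved to $\min\{d^{1/3},N^{1/4}\}$ by tuning and to $\min\{d^{1/4},N^{1/6}\}$ by weight decay, and no further (for constant $k$, $C$ and $K$). Training in stages removes the factor for norm-bounded classes.

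Two questions remain. In the shared protocol our bounds on the sampling cost differ by a factor of up to $k$, besides logarithms. For $d<n$, our hard target is covered in the sense of Assumption~\ref{as:cov} but has no bounded density ratio, and the intermediate rates may improve under that stronger condition.

\appendix

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{The Hard Instance}

Let $\gamma=1/100$, let $\nu_0$ be a sufficiently large absolute constant, and suppose $n\ge2\nu_0$. Set
\[
m=\min\Big\{d-2,\Big\lfloor\frac n{2\nu_0}\Big\rfloor\Big\},\qquad
\nu=\frac n{2m},\qquad \alpha=\frac1{6\sqrt m},\qquad \rho=\frac\gamma{4\sqrt\nu},\qquad u=\min\Big\{1,\frac dn\Big\}.
\]
Then $\nu\ge\nu_0$ and $1/\nu\ge u/(2\nu_0)$. The instance has three further parameters: $\kappa\in(0,1]$, $\Gamma\in(0,1]$ and $p\in[0,1/10]$.

The set $\Theta$ is the box of vectors $\theta=3(s,t,w_1,\dots,w_m,0,\dots,0)$ with
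\[
|s|\le1/5,\qquad -1/5\le t\le0,\qquad |w_j|\le\alpha.
\]
The true parameter has $s=1/5$, $t=-1/5$ and $w=0$. The responses are $\sg,\sfb,\su_+,\su_-$. There are three kinds of prompts.
\begin{itemize}
\item \emph{Main prompts} $(j,e)$, for $j\le m$ and $e\in\{\pm1\}$, have probability $1/(4m)$ each. The reference policy gives mass $\rho/2$ to each of $\sg,\sfb$ and mass $(1-\rho)/2$ to each of $\su_\pm$. Responses $\sg,\sfb$ have reward $0$, and
\[
r_\theta\big((j,e),\su_\pm\big)=\alpha-ew_j\pm(s+\kappa ew_j).
\]
\item \emph{Prompt I} has probability $1/2-p$. Response $\sg$ has reference mass $\exp(-K)$ and reward $0$. The other three share the remaining mass equally and have reward $-\Gamma$. This prompt penalizes a large $\beta$.
\item \emph{Prompt II} has probability $p$ and a uniform reference policy. Responses $\sg,\sfb$ have reward $0$, and $\su_\pm$ have reward $1/10+t$. This prompt penalizes a large $\lambda$.
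\end{itemize}
A comparison draws its prompt from $d_0$ and its two responses independently and uniformly from $\{\sg,\sfb\}$. The target $\pi$ is uniform on $\{\su_+,\su_-\}$ at main prompts and plays $\sg$ elsewhere.

We have $\|\theta\|^2\le9(2/25+1/36)<1$ and $\|\phi\|\le\sqrt5/3<1$. The responses $\sg,\sfb$ have zero features, so $E=\{0\}$ and $\LD$ is constant. The expected feature of $\pi$ also vanishes, because the terms $ew_j$ cancel within each pair of prompts. Thus $C=0$. The expected KL divergence of $\pi$ is at most $\frac12\log\frac1{1-\rho}+\frac K2+p\log4\le K$. Both assumptions therefore hold.

\begin{proposition}\label{prop:hard}
There is an absolute constant $c_0\in(0,1]$ such that the following holds with probability at least $0.9$. For all $\eta,\beta>0$, all $\lambda\ge0$ and every minimizer of \eqref{eq:rpo}:
\begin{enumerate}
\item[(a)] $\Gap(\pi_{\hth})\ge c_0\min\{\sqrt u,\ u/\kappa,\ \kappa z_{\beta,\lambda}\}-\lambda$;
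\item[(b)] if $\beta\ge\Gamma/K$, then $\Gap(\pi_{\hth})\ge\Gamma/8$;
\item[(c)] if $\lambda\ge60p$, then $\Gap(\pi_{\hth})\ge p/20$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $z_0>0$, let $\Phi_0=\Phi(d/n,z_0)$, which also equals $\Phi(u,z_0)$. Choose $\kappa=\Phi_0/z_0\le1$. Then $\sqrt u\ge\Phi_0$ and $u/\kappa=uz_0/\Phi_0\ge\Phi_0$. Proposition~\ref{prop:hard}(a) gives
\begin{equation}\label{eq:z0}
\Gap(\pi_{\hth})\ge c_0\Phi_0-\lambda\qquad\text{whenever }z_{\beta,\lambda}\ge z_0.
\end{equation}

For (i), take $z_0=K/(\Psi_0\sqrt n)$, $\Gamma=\Psi_0$ and $p=0$. By \eqref{eq:fixed}, $\Phi_0=\Psi_0$. Apply \eqref{eq:z0} if $\beta\le\Psi_0/K$, and (b) otherwise.

For (ii), take $z_0=K/(\Psi_1^2n)$, $\Gamma=\Psi_1$ and $p=c_0\Psi_1/120$, so that $\Phi_0=\Psi_1$. Apply (b) if $\beta\ge\Psi_1/K$, and (c) if $\lambda\ge c_0\Psi_1/2$. In the remaining case $\max\{\sqrt n,\lambda n\}\le\Psi_1n$. Hence $z_{\beta,\lambda}\ge z_0$, and \eqref{eq:z0} gives a gap of at least $c_0\Psi_1/2$.

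For (iii), take $z_0=1$, $\Gamma=1$ and $p=0$, and apply \eqref{eq:z0}.

Finally, suppose $d\ge n$, and let $\pi'$ always play $\sg$. Its density ratio is at most $4$. Now $\nu\le2\nu_0$, so $\rho$ is bounded below and $\pi'$ has KL budget $K+O(1)$. Moreover, $J(\pi)-J(\pi')=\alpha/2=O(n^{-1/2})$, while all three lower bounds are $\Omega(n^{-1/3})$. They therefore hold against $\pi'$ after halving $c$ and enlarging $n_0$.
\end{proof}

We also verify the remark following the theorem. For exact RPO, Lemma~\ref{lem:stationary} below gives a gap of at most $\beta K$, since $\LD$ is constant and the target and baseline have zero expected features. When $p=0$, the policy with $\theta=0$ has zero expected features as well. That point is then a minimizer of exact RPO, and gradient descent on the constant DPO loss does not leave it.

\subsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
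Let $n_{j,e}$ and $n_{\mathrm{II}}$ count the occurrences of the prompts in $\cS$, and put $n_j=n_{j,+}+n_{j,-}$. Call $j$ \emph{good} if
\[
n_j\le2\nu\qquad\text{and}\qquad|n_{j,+}-n_{j,-}|\ge\gamma\sqrt\nu.
\]
Let $H=\sum_jn_j\mathbf 1\{n_j>2\nu\}$. By Lemma~\ref{lem:counts}, with probability at least $0.9$,
\begin{equation}\label{eq:event}
\text{at least $m/2$ indices are good},\qquad H\le m/\nu^2,\qquad n_{\mathrm{II}}\le50np.
\end{equation}
The rest of the proof is deterministic on this event.

Every SFT response is $\sg$ or $\sfb$, and $\LD$ is constant. So for every $\eta$, problem \eqref{eq:rpo} amounts to minimizing
\[
F(s,t,w)=\sum_{i=1}^nV_\theta(x_i)+\frac\Lambda2\big(s^2+t^2+\|w\|^2\big),\qquad\Lambda=9n\lambda.
\]
Fix any minimizer $(s,t,w)$. We show that each kind of prompt contributes a nonnegative amount to the gap, and bound the three contributions separately.

\paragraph{Step 1: Prompts I and II.}
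Response $\sg$ is optimal at both prompts, so both contributions are nonnegative. If $\beta\ge\Gamma/K$, the odds against $\sg$ at prompt I are
\[
(\exp(K)-1)\exp(-\Gamma/\beta)\ge1-\exp(-K)\ge1/2.
\]
This prompt then contributes at least $\frac25\cdot\frac\Gamma3\ge\frac\Gamma8$.

Optimality against $t=0$ gives $t\,\partial_tF\le0$, and hence $\Lambda|t|\le n_{\mathrm{II}}$. If $\lambda\ge60p>0$, then $|t|\le50/540<1/10$. At prompt II the policy therefore puts mass at least $1/2$ on $\{\su_+,\su_-\}$, where the true reward is $-1/10$. This contributes at least $p/20$.

\paragraph{Step 2: Optimality conditions at the main prompts.}
Put $\zeta=s/\beta$, $y_j=\kappa w_j/\beta$ and $\tau_{j,e}=\tanh(\zeta+ey_j)$. Let $M_{j,e}$ be the probability that the policy assigns to $\{\su_+,\su_-\}$ at $(j,e)$. The probability of $\su_+$ minus that of $\su_-$ is $M_{j,e}\tau_{j,e}$, and
\begin{equation}\label{eq:M}
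\frac{M_{j,e}}{1-M_{j,e}}=\frac{1-\rho}\rho\exp\Big(\frac{\alpha-ew_j}\beta\Big)\cosh(\zeta+ey_j).
\end{equation}
In particular, $M_{j,e}\ge1-\rho$. Define
\[
A_j=\sum_en_{j,e}M_{j,e},\quad D_j=\sum_ee\,n_{j,e}M_{j,e},\quad
U_j=\frac{\tau_{j,+}+\tau_{j,-}}2,\quad W_j=\frac{\tau_{j,+}-\tau_{j,-}}2.
\]
By Lemma~\ref{lem:tanh}, $U_j$ has the sign of $s$ and $W_j$ has the sign of $w_j$. Differentiation gives
\begin{equation}\label{eq:derivs}
\partial_sF=\sum_j(A_jU_j+D_jW_j)+\Lambda s,\qquad
\partial_{w_j}F=\kappa A_jW_j+\Lambda w_j-D_j(1-\kappa U_j).
\end{equation}
Since $w_j\,\partial_{w_j}F\le0$ and $0<1-\kappa U_j<2$, we obtain
\begin{equation}\label{eq:signs}
D_jW_j\ge0,\qquad\Lambda|w_j|\le2|D_j|\le2n_j.
\end{equation}
If $|s|=1/5$, then every $\tau_{j,e}$ has the sign of $s$, because $\kappa|w_j|\le1/6$. Some main prompt occurs in $\cS$, so this would give $s\,\partial_sF>0$ and contradict optimality. Thus $s$ is interior and $\partial_sF=0$. By \eqref{eq:derivs} and \eqref{eq:signs}, it follows that $s\le0$, that all $U_j\le0$, and that
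\begin{equation}\label{eq:balance}
\sum_jA_j|U_j|+\Lambda|s|=\sum_j|D_j||W_j|.
\end{equation}

\paragraph{Step 3: The contribution of the main prompts.}
The loss against $\pi$ at $(j,e)$ is $\alpha(1-M_{j,e})-M_{j,e}\tau_{j,e}/5$. Fix $j$ and choose $e$ with $ew_j\ge0$. Since $\zeta\le0$, we have $\tau_{j,-e}\le0$, and \eqref{eq:M} gives $M_{j,-e}\ge M_{j,e}$. Therefore
\[
M_{j,e}\tau_{j,e}+M_{j,-e}\tau_{j,-e}\le2M_{j,e}U_j\le-|U_j|.
\]
The main prompts thus contribute at least $\overline U/20$, where $\overline U=m^{-1}\sum_j|U_j|$. This is nonnegative, so Step 1 proves (b) and (c).

\paragraph{Step 4: Lower bound on the right side of \eqref{eq:balance}.}
With the convention $1/0=\infty$, set
\[
\omega=\min\Big\{\alpha,\frac{\sqrt\nu}\Lambda\Big\},\qquad
Y=\min\Big\{1,\frac{\kappa\omega}\beta\Big\},\qquad
Z=\min\Big\{Y,\frac1{\kappa\sqrt\nu}\Big\}.
\]
Note that $Y\le\sqrt\nu Z$. We will prove
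\begin{equation}\label{eq:goal}
\overline U\ge\frac{\gamma^2}{512}\cdot\frac Z{\sqrt\nu}-\lambda.
\end{equation}
This is immediate if $\overline U>1/4$, so assume $\overline U\le1/4$.

Let $j$ be good. Then $A_j\le2\nu$ and $|D_j|\ge\gamma\sqrt\nu-2\rho\nu=\gamma\sqrt\nu/2$. If $|w_j|<\alpha$, then $\partial_{w_j}F=0$, and so
\[
\kappa A_j|W_j|+\Lambda|w_j|=|D_j|(1-\kappa U_j)\ge\gamma\sqrt\nu/2.
\]
Hence either $|W_j|\ge\gamma/(8\kappa\sqrt\nu)$ or $|w_j|\ge\gamma\omega/4$. The second alternative also holds if $|w_j|=\alpha$, and by Lemma~\ref{lem:tanh} it implies $|W_j|\ge\gamma Y(1-|U_j|)/8$. In all cases $|W_j|\ge\gamma Z(1-|U_j|)/8$. Summing over good indices,
\begin{equation}\label{eq:right}
\sum_j|D_j||W_j|\ge\frac{\gamma^2}{16}\sqrt\nu Z\Big(\frac m2-m\overline U\Big)\ge\frac{\gamma^2}{64}m\sqrt\nu Z.
\end{equation}

\paragraph{Step 5: Upper bound on the left side of \eqref{eq:balance}.}
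The constraint $|w_j|\le\alpha$ and \eqref{eq:signs} imply $|w_j|\le(1+2n_j)\omega$. Hence $\min\{1,|y_j|\}\le(1+2n_j)Y$. Averaging over $j$ in Lemma~\ref{lem:tanh} and using $\sum_jn_j\le n=2m\nu$ gives
\[
\max_j|U_j|\le|\tanh\zeta|\le\overline U+5\nu Y.
\]
Now separate the indices with $n_j\le2\nu$ from the others:
\[
\sum_jA_j|U_j|\le2\nu m\overline U+H(\overline U+5\nu Y)\le2n\overline U+\frac5\nu\,m\sqrt\nu Z.
\]
The last step uses $H\le n$, $H\le m/\nu^2$ and $Y\le\sqrt\nu Z$. Also $\Lambda|s|\le2n\lambda$. For $\nu_0\ge640/\gamma^2$, comparison with \eqref{eq:right} yields
\[
2n(\overline U+\lambda)\ge\frac{\gamma^2}{128}m\sqrt\nu Z=\frac{\gamma^2}{256}\cdot\frac{nZ}{\sqrt\nu},
\]
which is \eqref{eq:goal}.

Finally, $\alpha/\sqrt\nu=\sqrt2/(6\sqrt n)$, so $\omega/(\beta\sqrt\nu)\ge z_{\beta,\lambda}/9$. Consequently
\[
\frac Z{\sqrt\nu}\ge\min\Big\{\frac1{\sqrt\nu},\ \frac1{\kappa\nu},\ \frac{\kappa z_{\beta,\lambda}}9\Big\}.
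\]
Since $1/\nu\ge u/(2\nu_0)$, Step 3 and \eqref{eq:goal} prove (a).
\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}[Prompt counts]\label{lem:counts}
If $\nu_0$ is a sufficiently large absolute constant, then \eqref{eq:event} has probability at least $0.9$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
The count $n_j$ is binomial with mean $\nu$, so $\Pr(n_j>2\nu)\le\exp(-\nu/3)$. The difference $n_{j,+}-n_{j,-}$ is a sum of $n$ i.i.d.\ centered variables whose second and third absolute moments both equal $1/(2m)$. By the Berry--Esseen theorem,
\[
\Pr\big(|n_{j,+}-n_{j,-}|<\gamma\sqrt\nu\big)\le\gamma+2/\sqrt\nu.
\]
For large $\nu_0$, each index therefore fails to be good with probability at most $0.02$. By Markov's inequality, the first condition in \eqref{eq:event} fails with probability at most $0.04$.

The Cauchy--Schwarz inequality gives $\E[H]\le2m\nu\exp(-\nu/6)$. So the second condition fails with probability at most $2\nu^3\exp(-\nu/6)\le0.02$. The third fails with probability at most $0.02$, again by Markov's inequality.
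\end{proof}

\begin{lemma}[Hyperbolic tangent]\label{lem:tanh}
For $\zeta,y\in\R$, let $\tau_\pm=\tanh(\zeta\pm y)$, $U=(\tau_++\tau_-)/2$ and $W=(\tau_+-\tau_-)/2$. Then $U$ has the sign of $\zeta$, $W$ has the sign of $y$, and
\[
|U|\le|\tanh\zeta|\le|U|+\min\{1,|y|\},\qquad
|W|\ge\tfrac14\min\{1,2|y|\}\,(1-|U|).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tanh}]
We have $(U,W)=(\sinh2\zeta,\sinh2y)/(\cosh2\zeta+\cosh2y)$. This gives the signs and $|U|\le|\tanh\zeta|$. The next inequality holds because $\tanh$ is $1$-Lipschitz and bounded by $1$. For the last, the subtraction formula gives $2W=\tanh(2y)(1-\tau_+\tau_-)$. Now use $\tau_+\tau_-=U^2-W^2\le|U|$ and $\tanh v\ge\min\{1,v\}/2$ for $v\ge0$.
\end{proof}

\section{Proofs for the Upper Bounds}\label{app:upper}

Throughout this appendix, write
\[
h_\theta(x)=r^\star(x,\pi_\theta),\qquad h^\pi(x)=r^\star(x,\pi),\qquad\psi(x,a)=\phi(x,\pi)-\phi(x,a).
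\]
The function $h_\theta$ is defined for every $\theta\in\R^d$. With $\bar\phi=\phi(x,\pi_\theta)$ and expectations over $a\sim\pi_\theta(\cdot|x)$,
\[
\nabla h_\theta=\beta^{-1}\E\big[(r^\star-h_\theta)(\phi-\bar\phi)\big],\qquad
\nabla^2h_\theta=\beta^{-2}\E\big[(r^\star-h_\theta)(\phi-\bar\phi)(\phi-\bar\phi)^\top\big].
\]
Since $|r^\star|\le2$ and $\E\|\phi-\bar\phi\|^2\le1$, it follows that
\begin{equation}\label{eq:h}
|h_\theta|\le2,\qquad\|\nabla h_\theta\|\le2/\beta,\qquad|\tr\nabla^2h_\theta|\le4/\beta^2.
\end{equation}
Both $\LD$ and $f_\theta$ are convex in $\theta$. We have $\nabla f_\theta(x,a)=\phi(x,\pi_\theta)-\phi(x,a)$, and at each prompt
\begin{equation}\label{eq:symkl}
\langle\nabla f_\theta-\nabla f_{\theta'},\theta-\theta'\rangle=\beta\,\KL(\pi_\theta\|\pi_{\theta'})+\beta\,\KL(\pi_{\theta'}\|\pi_\theta).
\end{equation}
For a fixed scalar or vector function $g$ with $\|g\|\le4$, a second-moment bound and McDiarmid's inequality give
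\begin{equation}\label{eq:hoeffding}
\|(P_n-P)g\|\lesssim\sqrt{\log(3/\delta')/n}\qquad\text{with probability at least }1-\delta'.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We intersect at most ten events, each of probability at least $1-\delta/10$. Lemma~\ref{lem:mle} and the inequality $C\Delta-c\Delta^2/\eta\le\eta C^2/(4c)$ give
\begin{equation}\label{eq:pref}
\sup_{\theta\in\Theta}\Big\{C\Delta(\theta)+\frac{\LD(\theta^\star)-\LD(\theta)}\eta\Big\}+\beta K\lesssim\mathcal E.
\end{equation}
The claim for exact RPO follows from Lemma~\ref{lem:stationary} with $Q=P$ and $\varepsilon=0$, since $\langle\theta^\star-\theta,P\psi\rangle\le C\Delta(\theta)$.

\paragraph{Step 1: Reduction to one deviation.}
A minimizer $\hth$ of \eqref{eq:rpo} satisfies the hypothesis of Lemma~\ref{lem:stationary} with $Q=P_n$ and $\varepsilon=2\lambda$. Decompose
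\[
\Gap(\pi_{\hth})=P_n(h^\pi-h_{\hth})+(P-P_n)h^\pi+(P_n-P)h_{\hth}.
\]
Apply \eqref{eq:hoeffding} to the three fixed functions $\psi$, $h^\pi$ and $\min\{4,\beta\KL(\pi\|\pref)\}$. Together with the lemma and \eqref{eq:pref}, this yields
\begin{equation}\label{eq:reduction}
\Gap(\pi_{\hth})\le O\big(\mathcal E+\lambda+\sqrt{\ell/n}\big)+(P_n-P)h_{\hth}.
\end{equation}

\paragraph{Step 2: Localization.}
We define a small set of \emph{centers} that is independent of $\cS$. The vector $\widehat v=\nabla\LD(\hth)/\eta$ lies in the ball of radius $2/\eta$ in $E$. In the general case, take an $n^{-1/2}$-net of this ball with at most $(5\sqrt n/\eta)^k$ points. For each net point $v$, fix as a center one minimizer over $\Theta$ of
\[
\langle v,\theta\rangle+Pf_\theta+\tfrac\lambda2\|\theta\|^2.
\]
Let $v$ be a net point nearest to $\widehat v$, and let $\theta^\circ$ be its center.

If $\cS$ is independent of $\cD$, we instead condition on $\cD$ and use a single center. It is a minimizer $\theta^\circ$ of \eqref{eq:rpo} with $P$ in place of $P_n$, and we set $v=\nabla\LD(\theta^\circ)/\eta$.

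In both cases
\[
\langle v-\widehat v,\hth-\theta^\circ\rangle\le n^{-1/2}\|\hth-\theta^\circ\|,
\]
where in the second case the left side is nonpositive by convexity of $\LD$. The logarithm of the number of centers is $O(k'\ell)$. Adding the first-order optimality conditions of $\hth$ and $\theta^\circ$ gives
\[
\big\langle P_n(\nabla f_{\hth}-\nabla f_{\theta^\circ}),\hth-\theta^\circ\big\rangle+\lambda\|\hth-\theta^\circ\|^2
\le\big\langle v-\widehat v+(P-P_n)\nabla f_{\theta^\circ},\hth-\theta^\circ\big\rangle.
\]
By \eqref{eq:hoeffding} and a union bound over centers, the right side is at most $\xi\|\hth-\theta^\circ\|$, where $\xi=c_1\sqrt{k'\ell/n}$ for an absolute constant $c_1\ge1$. Using \eqref{eq:symkl}, we conclude that
\begin{equation}\label{eq:local}
\|\hth-\theta^\circ\|\le\varrho:=\min\{2,\xi/\lambda\},\qquad
P_n\KL(\pi_{\hth}\|\pi_{\theta^\circ})\le X:=\xi\varrho/\beta.
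\end{equation}
Note that $X\lesssim k'\ell\,z_{\beta,\lambda}$.

\paragraph{Step 3: A dimension-free bound.}
By Lemma~\ref{lem:smooth} and \eqref{eq:h}, the supremum of $(P_n-P)h_\theta$ over the ball of radius $\varrho$ around a fixed center has expectation at most $6\varrho/(\beta\sqrt n)\le6X$. McDiarmid's inequality and a union bound over centers give
\begin{equation}\label{eq:free}
(P_n-P)h_{\hth}\lesssim\xi+\min\{1,X\}.
\end{equation}

\paragraph{Step 4: A dimension-dependent bound.}
Put $u=d\ell/n$. Take a $(\beta/n)$-net of $\Theta$ whose size has logarithm $O(d\ell)$. For each pair $\theta,\theta'$ in the net, let $g=h_\theta-h_{\theta'}$. Bernstein's inequality applied to $g$ and to $g^2$, with a union bound, gives
\[
(P_n-P)g\lesssim\sqrt{uPg^2}+u,\qquad Pg^2\lesssim P_ng^2+u.
\]
Hence $(P_n-P)g\lesssim\sqrt{uP_ng^2}+u$. By \eqref{eq:h}, rounding a pair to the net changes $g$ by at most $4/n$, so this bound holds for all pairs in $\Theta$.

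For $g=h_{\hth}-h_{\theta^\circ}$, Pinsker's inequality and \eqref{eq:local} give $P_ng^2\le\min\{16,8X\}$. Also $(P_n-P)h_{\theta^\circ}\lesssim\xi$, by \eqref{eq:hoeffding} and a union bound over centers. Thus
\begin{equation}\label{eq:dim}
(P_n-P)h_{\hth}\lesssim\xi+\sqrt{u\min\{1,X\}}+u.
\end{equation}

\paragraph{Combining the bounds.}
If $u\ge\min\{1,X\}$, then $\Phi(u,X)=\min\{1,X\}$ and we use \eqref{eq:free}. Otherwise the last term in \eqref{eq:dim} is at most the preceding term, and we use the smaller of \eqref{eq:free} and \eqref{eq:dim}. In both cases $(P_n-P)h_{\hth}\lesssim\xi+\Phi(u,X)$. Substitution into \eqref{eq:reduction} proves the theorem.
\end{proof}

\subsection{Technical Lemmas}

The first two lemmas adapt the analysis of \citet{liu2024}.

\begin{lemma}[Stationarity controls the gap]\label{lem:stationary}
Let $Q\in\{P,P_n\}$. Suppose $\theta\in\Theta$ satisfies $\langle\eta^{-1}\nabla\LD(\theta)+Q\nabla f_\theta,\theta^\star-\theta\rangle\ge-\varepsilon$. Then
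\[
Q(h^\pi-h_\theta)\le\langle\theta^\star-\theta,Q\psi\rangle+\frac{\LD(\theta^\star)-\LD(\theta)}\eta+Q\min\{4,\beta\KL(\pi\|\pref)\}+\varepsilon.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
At every $(x,a)$,
\[
h^\pi-h_\theta=\big[r_\theta(x,\pi)-r_\theta(x,\pi_\theta)\big]+\langle\theta^\star-\theta,\psi-\nabla f_\theta\rangle.
\]
The bracket is at most $4$. It is also at most $\beta\KL(\pi\|\pref)$, since $\pi_\theta$ maximizes the KL-regularized reward under $r_\theta$. Average under $Q$, apply the hypothesis, and use $\langle\nabla\LD(\theta),\theta^\star-\theta\rangle\le\LD(\theta^\star)-\LD(\theta)$.
\end{proof}

\begin{lemma}[Likelihood concentration]\label{lem:mle}
There is an absolute constant $c>0$ such that, with probability at least $1-\delta/10$, all $\theta\in\Theta$ satisfy $\LD(\theta^\star)-\LD(\theta)\le-c\Delta(\theta)^2+O(k\ell/N)$.
\end{lemma}

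\begin{proof}[Proof of Lemma~\ref{lem:mle}]
Fix $\theta$. Let $q$ and $q^\star$ be the probabilities that $a^1$ is chosen under $\theta$ and $\theta^\star$. Reward differences lie in $[-4,4]$, so $\E_\mu[(q-q^\star)^2]\ge c\Delta(\theta)^2$ with $c=\sigma'(4)^2$. Since $\sqrt{qq^\star}+\sqrt{(1-q)(1-q^\star)}\le1-(q-q^\star)^2/2$, independence of the comparisons gives
\[
\E\exp\Big(\frac N2\big(\LD(\theta^\star)-\LD(\theta)\big)\Big)\le\exp\big(-cN\Delta(\theta)^2/2\big).
\]
Choose at most $(3N)^k$ points of $\Theta$ whose projections onto $E$ form a $1/N$-net of the projection of $\Theta$. Markov's inequality and a union bound prove the claim at these points. Both $\LD$ and $\Delta^2$ are $O(1)$-Lipschitz functions of the projection, so the claim extends to $\Theta$.
\end{proof}

\begin{lemma}[Functions with bounded Laplacian]\label{lem:smooth}
Let $h_\theta(x)$ be smooth in $\theta\in\R^d$ with bounded first and second derivatives. Suppose $|h_\theta|\le B_0$ and $|\tr\nabla^2h_\theta|\le B_2$, where $B_0,B_2>0$. For every fixed $\theta^\circ$ and $\varrho>0$,
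\[
\E\sup_{\|\theta-\theta^\circ\|\le\varrho}(P_n-P)h_\theta\le2\varrho\sqrt{B_0B_2/n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Consider any family with $|g_\theta|\le B$. For $t>0$, let $g^{[t]}_\theta$ be the average of $g_\vartheta$ over $\vartheta\sim\mathcal N(\theta,tI)$. When $\|\theta-\theta^\circ\|\le\varrho$, this Gaussian has KL divergence at most $\varrho^2/(2t)$ from $\mathcal N(\theta^\circ,tI)$. For $b>0$, the Donsker--Varadhan inequality gives
\[
b\sup_{\|\theta-\theta^\circ\|\le\varrho}(P_n-P)g^{[t]}_\theta\le\frac{\varrho^2}{2t}+\log\E_{\vartheta\sim\mathcal N(\theta^\circ,tI)}\exp\big(b(P_n-P)g_\vartheta\big).
\]
By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $b^2B^2/(2n)$. Optimizing $b$ bounds the expected supremum by $\varrho B/\sqrt{tn}$.

For any $t_0>0$, the heat equation gives
\[
h_\theta=h^{[t_0]}_\theta+\frac12\int_0^{t_0}\big(-\tr\nabla^2h\big)^{[t]}_\theta\,\mathrm dt.
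\]
Apply the preceding bound to each term. The expected supremum is at most $\varrho B_0/\sqrt{t_0n}+\varrho B_2\sqrt{t_0/n}$, and we take $t_0=B_0/B_2$.
\end{proof}

\section{Proof for the Staged Algorithm}\label{app:staged}

\begin{proof}[Proof of Theorem~\ref{thm:staged}]
The recursion follows \citet{allenzhu2018} and \citet{foster2019}. Let $F_t$ be the objective of stage $t$ with $P$ in place of $P^{(t)}$, and let $\bar\theta_t$ minimize it over $\Theta$. The point $\bar\theta_t$ is independent of batch $t$. By \eqref{eq:hoeffding} and $T\lesssim\ell$, with probability at least $1-\delta/2$,
\[
\|(P^{(t)}-P)\nabla f_{\bar\theta_t}\|\le\xi\quad\text{for all }t\le T,\qquad\text{where }\xi\lesssim\sqrt{T\ell/n}.
\]
Both objectives of stage $t$ are $(\lambda_t/2)$-strongly convex. Adding their optimality conditions gives $\|\theta_t-\bar\theta_t\|\le2\xi/\lambda_t$.

Next, $F_{t+1}=F_t+\frac{\lambda_t}2\|\cdot-\theta_t\|^2$. The inequalities $F_{t+1}(\bar\theta_{t+1})\le F_{t+1}(\bar\theta_t)$ and $F_t(\bar\theta_t)\le F_t(\bar\theta_{t+1})$ imply
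\[
\|\bar\theta_{t+1}-\theta_t\|\le\|\bar\theta_t-\theta_t\|\le2\xi/\lambda_t.
\]
For $1\le s<T$, the triangle inequality now gives
\[
\|\bar\theta_T-\theta_s\|\le\frac{2\xi}{\lambda_s}+\sum_{t=s+1}^{T-1}\frac{4\xi}{\lambda_t}\le\frac{6\xi}{\lambda_s}.
\]
So the quadratic part of $F_T$ has gradient of norm at most $n^{-1/2}+6T\xi$ at $\bar\theta_T$. Lemma~\ref{lem:stationary} applies to $\bar\theta_T$ with $Q=P$ and $\varepsilon=2(n^{-1/2}+6T\xi)$. On the event \eqref{eq:pref}, it gives $\Gap(\pi_{\bar\theta_T})\lesssim\mathcal E+\ell^2/\sqrt n$.

Finally, $\lambda_T\ge1/\beta$. By \eqref{eq:h}, $|J(\pi_{\theta_T})-J(\pi_{\bar\theta_T})|\le(2/\beta)(2\xi/\lambda_T)\le4\xi$.
\end{proof}

\section{Proof for General Training Procedures}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $\Theta=[-1/2,1/2]^d$ and $r_\theta=\langle\theta,\phi\rangle$. The prompts are $(j,e)$ for $j\le d$ and $e\in\{\pm1\}$, together with a dummy prompt whose features all vanish. There are four responses, and $\pref$ is uniform. Responses $\sg,\sfb$ always have zero features. The features of the other two are multiples of the $j$-th basis vector, with coefficients $2,-1$ at $(j,+1)$ and $1,-2$ at $(j,-1)$.

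Put $p=\min\{1/d,1/(10n)\}$. The family is indexed by signs $(e_1,\dots,e_d)$. The distribution $d_0$ gives mass $p$ to each $(j,e_j)$ and the rest to the dummy prompt, and $\theta^\star_j=-e_j/2$. Compared responses are drawn independently and uniformly from $\{\sg,\sfb\}$, so the labels are fair coins. The baseline is the chosen response, and the target always plays $\sg$.

Then $E=\{0\}$, $\psi=0$ on the support of the baseline, and the target has KL divergence $\log4$. The proof of Lemma~\ref{lem:stationary} does not use the norm bound, so it gives (i).

For (ii), consider the log-linear policy with parameter $w$, and let $q=\exp(w_j)$. Its mean $j$-th features at $(j,+1)$ and $(j,-1)$ are
\[
m_+=\frac{2q^3-1}{q^3+2q+1},\qquad m_-=\frac{q^3-2}{q^3+2q^2+1}.
\]
Direct expansion shows that
\[
m_+-m_--\frac12=\frac{(q^3-1)^2+6q(q-1)(q^3-1)}{2(q^3+2q+1)(q^3+2q^2+1)}\ge0.
\]
The inequality $m_+-m_-\ge1/2$ is preserved under mixtures whose weights do not depend on the prompt. The loss against the target at $(j,e_j)$ is $e_jm_{e_j}/2$, which is always at least $-1/2$.

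Draw the signs independently and uniformly. With probability at least $1-np\ge0.9$, the index $j$ does not occur in the data. On that event $e_j$ is uniform given the data and the learner's randomness, so the conditional expected loss is $(m_+-m_-)/4\ge1/8$. Summing over $j$,
\[
\E[\Gap(\widehat\pi)]\ge dp\Big(\frac{0.9}8-\frac{0.1}2\Big)=\frac{dp}{16}\ge\frac1{160}\min\Big\{1,\frac dn\Big\}.
\]
Some choice of signs attains at least this average.
\end{proof}

\end{document}
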